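# No Regret Learning in Oligopolies: When Firms Choose Between Cournot and Bertrand

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cournot and Bertrand models differ in one assumption: whether a firm fixes its quantity or its price. Nadav and Piliouras studied each model under the hypothesis that firms have no regret. With linear demand, quantity setters then earn exactly the Cournot profit, and price setters are now known to earn less. We ask what happens when each firm decides every day which of the two to set, and has no regret against any fixed price or any fixed quantity.

Pure Nash equilibria of this game yield either the Cournot profit or nothing. No-regret play can earn more than is possible in either classical model. For linear demand we characterize the sustainable distributions of prices between cost and the monopoly price, and we find the maximum profit for every number of firms. A duopoly can earn about 98.2% of the monopoly profit, against 88.9% under Cournot and 73.6% under Bertrand. For every smooth demand curve, as the number of firms grows, the ratio of the maximum to the Cournot profit tends to $1/(1-\delta)=2.477\ldots$, where $\delta$ is the Euler–Gompertz constant. In linear markets, profits above the Cournot level survive product differentiation and deviations to arbitrary monotone supply schedules, while correlated equilibria earn asymptotically no more than Cournot.

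## 1 Introduction

A model of oligopoly must say what the firms control. Cournot's firms bring a quantity to the market and accept the price that clears it. Bertrand's firms post a price and serve the demand that arrives. Since the predictions differ sharply, economists have also studied models that leave this choice to the firms. Singh and Vives [16] showed that duopolists who sell substitutes and commit to an instrument in advance choose quantities. Klemperer and Meyer [6] let firms pick the instrument and its level together, and later allowed general supply functions [7]. Qin and Stuart [15] analyzed Nash equilibria and best responses when sellers of one good may use either instrument. We call a market of this last kind a *hybrid* oligopoly.

A separate literature replaces equilibrium by a weak assumption on long-run behavior: no firm would have done better with one fixed action. Such *no-regret* play corresponds to the coarse correlated equilibria of Moulin and Vial [11]. In linear Cournot markets the assumption is remarkably restrictive. Liu [8] and Yi [17] proved uniqueness of correlated equilibrium, and Even-Dar, Mansour and Nadav [3] proved that no-regret play converges to Nash on average.

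Our starting point is the work of Nadav and Piliouras [12]. They showed that in linear Cournot markets even the daily price converges, in mean square, to its Nash level, and that any product differentiation makes individual outputs converge too. They also showed that no-regret Bertrand firms can make positive profits.

The limit of those profits follows from Feldman, Lucier and Nisan [4, Theorem 5]. In a coarse correlated equilibrium of a first-price auction, $n$ bidders with the same value keep at most a fraction $ne^{1-n}$ of it, and this is tight. Reading the winner's surplus as the profit at the lowest price gives the same fraction of monopoly profit for Bertrand. Recent work treats no-regret sellers facing other kinds of rivals [1, 2], general demand and unequal costs [10], and logit demand [14]. Correlated equilibria of the homogeneous Bertrand game remain competitive [5].

All these results on regret fix the instrument in advance. To our knowledge, no-regret play in the hybrid game has not been studied. One would expect the Cournot profit to remain a ceiling, since the hybrid game adds the more competitive instrument and a second family of benchmarks to beat.

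The following duopoly shows otherwise. Demand is $1-p$ and costs are zero. The market price is the monopoly price $1/2$ on six days of the week and $1/4$ on the seventh. The firms alternate weeks. One sets a quantity equal to the whole demand, while the other posts the day's price and sells nothing. Neither has regret, and together they earn $27/28$ of the monopoly profit.

The two instruments block different deviations. A rival's fixed quantity is sold at any price, so undercutting takes none of that rival's sales. A rival's posted price leaves no customers to a firm that charges more. The occasional sale therefore penalizes high fixed prices, without making low ones attractive.

### 1.1 Our results

Our main results determine how much this mechanism can achieve.

1. With linear demand, a distribution of prices between cost and the monopoly price is sustainable exactly when it satisfies one family of undercutting inequalities (Theorem 3.3).
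2. For every $n\ge2$ we find the maximum no-regret profit and a distribution attaining it. It exceeds the maxima of both classical models (Theorem 3.4).
3. For every smooth demand curve, the maximum is asymptotic to $1/(1-\delta)$ times the Cournot profit, where $\delta=\int_0^\infty e^{-v}(1+v)^{-1}dv=0.5963\ldots$ (Theorem 4.1).

| | $n=2$ | $n=3$ | $n=4$ | $n$ firms |
|---|---|---|---|---|
| Bertrand [4] | 73.6% | 40.6% | 19.9% | $ne^{1-n}$ |
| Cournot [3, 12] | 88.9% | 75% | 64% | $4n/(n+1)^2$ |
| **Hybrid** | **98.2%** | **92.6%** | **86.1%** | $\sim 4/((1-\delta)n)$ |

Table 1: Maximum no-regret profit as a share of monopoly profit, for linear demand. The hybrid percentages are numerical evaluations of Theorem 3.4.

We then examine three changes that might restore the Cournot ceiling in linear markets.

1. If firms may use any monotone supply schedules, our upper bounds still hold, and a large market can still earn asymptotically $12/7$ times the Cournot profit (Theorem 5.1).
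2. For every degree of symmetric product differentiation, the Cournot profit can be exceeded, even if prices are posted on an arbitrarily small fraction of days (Theorem 5.2).
3. Correlated equilibria earn at most $1+O(\sqrt{\log n/n})$ times the Cournot profit (Theorem 5.3).

As in [4, 12], the constructions show what the no-regret property permits. They do not assert that a particular algorithm reaches these outcomes.

## 2 Preliminaries

### 2.1 Models of Oligopoly

There are $n\ge2$ firms with a common constant marginal cost, and prices are measured net of that cost. Inverse demand $P:[0,\infty)\to\mathbb R$ is continuous and nonincreasing, with $P(1)=0$. We assume it is *smooth*, meaning continuously differentiable on $[0,1]$ with $P'<0$ there. We choose units so that the left derivative $P'(1)$ equals $-1$.

The demand $D:[0,P(0)]\to[0,1]$ is the inverse of $P$, and $\pi(r)=rD(r)$. *Linear demand* means $P(Q)=1-Q$ for all $Q\ge0$, as in [12]. In that case industry profit at any market price $r$, positive or not, is $\pi(r)=r(1-r)$.

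**Definition 2.1.** *In the hybrid oligopoly each firm either sets a quantity $q\ge0$ or posts a price $p\in[0,P(0)]$. Let $Q$ be the sum of the quantities set. The market price $r$ is the minimum of $P(Q)$ and all posted prices. Quantity setters sell their quantities, firms that posted $r$ split any remaining demand equally, and other firms sell nothing. A firm that sells $s_i$ earns $u_i=rs_i$.*

Restricting all firms to quantities gives the Cournot game, and restricting them to prices gives the Bertrand game.

Pure Nash equilibria give nothing new. If $r>0$, every firm must sell, since a small quantity is profitable. No seller can be posting a price, since any rival would undercut it. So the outcome is a Cournot equilibrium. If $r\le0$, equilibrium profits are zero.

A *supply schedule* is a set $\Sigma\subseteq\mathbb R\times[0,\infty)$ of price–quantity pairs that is monotone: if $(p,y),(p',y')\in\Sigma$ and $p<p'$, then $y\le y'$. Setting $q$ is the schedule $\mathbb R\times\{q\}$. Posting $p$ is the schedule $((-\infty,p]\times\{0\})\cup(\{p\}\times[0,\infty))$.

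**Definition 2.2.** *An extension of the hybrid oligopoly has a menu of supply schedules containing all prices and quantities, together with a measurable clearing rule. The rule assigns to each profile $(\Sigma_i)$ a price $r$ and sales $(s_i)$ with $(r,s_i)\in\Sigma_i$ and $r=P(\sum_i s_i)$. On profiles of prices and quantities it agrees with Definition 2.1.*

The hybrid oligopoly counts as an extension of itself.

### 2.2 Regret Minimization

**Definition 2.3.** *A distribution over action profiles $x$, with integrable payoffs, has regret at most $\varepsilon$ if $\mathbb E\,u_i(x_i',x_{-i})\le\mathbb E\,u_i(x)+\varepsilon$ for every firm $i$ and fixed action $x_i'$. It is a coarse correlated equilibrium (CCE) if this holds with $\varepsilon=0$. A history has no regret if the empirical distribution of its first $T$ days has regret at most $o(1)$.*

A *correlated equilibrium* must also withstand deviations in which $x_i'$ is a function of $x_i$.

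We write $W=\sum_i\mathbb E\,u_i$ for industry profit. We write $W_n$ for the supremum, over no-regret histories of the hybrid oligopoly, of the limit superior of average industry profit.

Independent draws from any CCE constructed below almost surely form a no-regret history with the same average profit. For finite support this holds because frequencies converge and payoffs are bounded above. For the rotations of Section 3 it follows from the Glivenko–Cantelli theorem.

## 3 Hybrid Oligopolies

For $0<p<P(0)$ define

$$K(p,r)=\begin{cases}p\,\big[D(p)+(n-1)(D(p)-D(r))\big]&r>p,\\0&r\le p.\end{cases}$$

**Lemma 3.1.** *In any extension, a distribution with regret at most $\varepsilon$ satisfies $\mathbb E\,K(p,r)\le W+n\varepsilon$ for all $p$.*

*Proof.* Consider a day with price $r>p$ and sales $(s_j)$, and let firm $i$ post $p$ instead. The new price is at most $p$, so total sales are at least $D(p)$. By monotonicity no rival sells more than before. Firm $i$ therefore sells at least $D(p)-D(r)+s_i>0$, and it does so at price $p$. Summed over $i$, these payoffs are at least $K(p,r)$. On other days posting $p$ earns at least zero. Now add the $n$ regret inequalities. □

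The bound is attained by a simple arrangement. In the *rotation* with price distribution $F$, we draw $r$ from $F$ and independently choose a uniformly random *seller*. The seller sets the quantity $D(r)$. The other firms, the *bystanders*, post $r$. Each firm earns $\mathbb E\,\pi(r)/n$.

**Lemma 3.2.** *Against a rotation, a fixed price earns at most $\frac1n\sup_p\mathbb E\,K(p,r)$. A fixed quantity $y$ earns $\frac1n\mathbb E\,L(y,r)$, where*

$$L(y,r)=y\min\{r,P(y)\}+(n-1)\,y\,P(D(r)+y).$$

*Proof.* By posting $p\le r$, the seller sells at most $D(p)$ and a bystander sells $D(p)-D(r)$. By posting $p>r$, either sells nothing. So posting $p>0$ earns at most $\frac1n\lim_{p'\uparrow p}\mathbb E\,K(p',r)$, and posting $0$ earns nothing. By setting $y$, the seller obtains the price $\min\{r,P(y)\}$ and a bystander obtains $P(D(r)+y)$. □

For the rest of this section demand is linear, and $c=1/(n+1)$ is the Cournot price. For $p<r$,

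$$K(p,r)=p\,(1+(n-1)r-np),\qquad \pi(r)-K(p,r)=(r-p)(1-r-np).\tag{1}$$

By (1) and Lemma 3.1, no constant price above $c$ is sustainable in any extension. Higher profits require prices that fluctuate.

**Theorem 3.3.** *With linear demand, a distribution $F$ on $[0,1/2]$ is the distribution of the market price in some CCE of the hybrid oligopoly if and only if*

$$\mathbb E_F\,K(p,r)\le\mathbb E_F\,\pi(r)\quad\text{for all }p\in(0,1).\tag{2}$$

*Proof.* Necessity is Lemma 3.1. For sufficiency use the rotation, and let $\mu=\mathbb E\,r$ and $W=\mathbb E\,\pi(r)$. Lemma 3.2 and (2) rule out price deviations. For quantities,

$$\mathbb E\,L(y,r)\le y\,(n\mu-(n-1)y)\le\frac{n^2\mu^2}{4(n-1)}.$$

If $\mu\le1/n$, the right side is at most $\mu/2$. This is at most $W$ because $r\le1/2$.

If $\mu>1/n$, take $p=\mu/2$. For $p<r\le1/2$,

$$\frac{1-p}{r-p}\ge\frac{2-\mu}{1-\mu}\ge2+\frac1{n-1}.$$

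Hence $K(p,r)\ge(n+1+\frac1{n-1})\,p\,(r-p)^+=\frac{n^2}{n-1}\,p\,(r-p)^+$. Taking expectations and using (2) gives $W\ge n^2\mu^2/(4(n-1))$. □

In the example of the introduction, $\mathbb E\,\pi(r)=27/112$. Moreover $\mathbb E\,K(p,r)$ equals $p(\frac{41}{28}-2p)$ for $p<\frac14$, equals $\frac67p(\frac32-2p)$ for $\frac14\le p<\frac12$, and vanishes afterwards. It never exceeds $27/112$, so the example has no regret.

We now construct the most profitable distribution. It has one regular price $b$ and an interval $(a,m)$ of sale prices, with a gap between $m$ and $b$. Given $a\in[\frac1{2n},c]$, put

$$\nu(p)=(1-p)^{n-2}\left[\frac{1-2a}{(1-a)^{n-1}}-2\int_a^p\frac{dt}{(1-t)^{n-1}}\right].$$

Define $m\in(c,1)$ and $b$ by

$$\nu(m)=\frac{((n+1)m-1)(1+(n-1)m)}{(n-1)(1-m)^2},\qquad b=\frac{2nm-1}{n-1}.\tag{3}$$

Let $F_a$ have an atom of mass $V/(nm^2)$ at $b$ and the density

$$f(p)=\frac{2V}{(1-p)^{n+1}}\int_p^m\frac{(1-t)^n}{t^3}\,dt\qquad(a<p<m),$$

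where $V=V(a)$ makes the total mass one.

**Theorem 3.4.** *With linear demand and any $n\ge2$, the distribution $F_a$ is well defined, and some $a\in(\frac1{2n},c)$ satisfies $\mathbb E_{F_a}\pi(r)=V(a)$. For this $a$, the rotation with distribution $F_a$ is a CCE, and*

$$W_n=V(a)>\frac{n}{(n+1)^2}>\frac{ne^{1-n}}4.$$

*No no-regret history of any extension earns more than $V(a)$.*

*Proof.* **The parameters.** Let $N(p)=\int_a^p\nu$. Then

$$(1-p)\nu(p)+(n-1)N(p)=1-2p,\tag{4}$$

because the two sides agree at $a$ and have the same derivative.

We have $\nu(a)>0$. Suppose the first zero of $\nu$ were at some $p\le c$. Then (4) would give $\nu\le1$ on $[a,p]$, and hence

$$(1-p)\nu(p)\ge1-(n+1)p+(n-1)a>0,$$

a contradiction. So $\nu(c)>0$.

Divide the first equation of (3) by $(1-m)^{n-2}$. Its left side becomes strictly decreasing in $m$, while its right side increases from $0$ to $\infty$ on $[c,1)$. There is therefore a unique root $m>c$. It depends continuously on $a$, and $\nu>0$ on $[a,m]$.

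Put $d=b-m=\frac{(n+1)m-1}{n-1}>0$ and $\alpha=d^2/(1-m)$. Equation (3) says that $(1-m)\nu(m)=2d+(n-1)\alpha$. With (4), this gives

$$1-2b=(n-1)(N(m)+\alpha).\tag{5}$$

In particular $a<m<b<1/2$.

**Price deviations.** Let $S(p)=\Pr[r>p]$ and $H(p)=\mathbb E\,K(p,r)/p$ under $F_a$. Since $1+(n-1)b=2nm$,

$$pH(p)=V-V(p-m)^2/m^2\qquad(m\le p<b),$$

and $H(p)=0$ for $p\ge b$. On $[a,m]$,

$$nS(p)+(1-p)f(p)=V/p^2.\tag{6}$$

Indeed, (6) holds at $m$, and the derivatives agree because $((1-p)f)'=nf-2V/p^3$. By (1), the left side of (6) is $-H'(p)$. As $H(m)=V/m$, we obtain $pH(p)=V$ on $[a,m]$.

For $p\le a$, the function $pH(p)$ is a concave quadratic with slope $V/a-na$ at $a$. This slope is nonnegative by (6) and $S(a)=1$. Altogether,

$$\mathbb E\,K(p,r)\le V\text{ for all }p,\quad\text{with equality on }[a,m].\tag{7}$$

**The choice of $a$.** Since $r>a$ almost surely, (1) and (7) give

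$$\mathbb E\,\pi(r)-V=\mathbb E\,[(r-a)(1-r-na)].$$

At $a=\frac1{2n}$ this is positive, because $r<1/2$. At $a=c$ it equals $-\mathbb E(r-c)^2<0$. By continuity it vanishes for some $a$ in between, which we now fix. Then (7) is condition (2), so the rotation is a CCE with profit $V$.

**Optimality.** Let $\lambda$ be the measure with density $\nu(p)/p$ on $[a,m]$ and an atom $\alpha/m$ at $m$. Let $M$ be its total mass, and set

$$\Lambda(r)=\pi(r)-\int K(p,r)\,d\lambda(p).$$

- For $r\le a$, we have $\Lambda(r)=\pi(r)\le\pi(a)$.
- On $(a,m)$, equation (4) says that $\Lambda'=0$. So $\Lambda=\pi(a)$ on $[a,m]$.
- Just after $m$, $\Lambda$ drops by $\alpha(1-m)=d^2$. From there on, (5) gives $\Lambda'(r)=2(b-r)$. So $\Lambda(r)=\pi(a)-(r-b)^2$ for $r>m$.

Thus $\Lambda\le\pi(a)$ everywhere, with equality on the support of $F_a$. Averaging under $F_a$ and using (7) gives $(1-M)V=\pi(a)$, so $M<1$.

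Now take any distribution with regret at most $\varepsilon$, in any extension. Averaging $\Lambda\le\pi(a)$ and applying Lemma 3.1 gives $W\le\pi(a)+M(W+n\varepsilon)$, that is,

$$W\le V+\frac{nM}{1-M}\,\varepsilon.$$

Applied to empirical distributions, this proves the upper bound.

**Comparison.** By (1), $K(p,c)<\pi(c)$ for every $p$. Hence $(1-M)\pi(c)<\Lambda(c)\le\pi(a)$, and so $V>\pi(c)=n/(n+1)^2$. The last inequality of the theorem is equivalent to $e^{(n-1)/2}>1+\frac{n-1}2$. □

For a duopoly, numerically, the optimum charges $b\approx0.47$ on about 91% of days. Its sale prices range from $a\approx0.27$ to $m\approx0.37$. Table 1 also shows that three hybrid firms can earn more than a Cournot duopoly.

## 4 Large Oligopolies

We return to general smooth demand. In a Cournot equilibrium with positive price, the first-order conditions give $r=Q|P'(Q)|/n$. Hence $Q\to1$ as $n$ grows, and industry profit is $(1+o(1))/n$. No-regret Bertrand profits are exponentially small. Nevertheless, access to prices multiplies the attainable profit by a constant that does not depend on the demand curve.

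**Theorem 4.1.** *For every smooth demand curve,*

$$\lim_{n\to\infty}nW_n=\frac1{1-\delta},\qquad\delta=\int_0^\infty\frac{e^{-v}}{1+v}\,dv.$$

*The upper bound holds in all extensions as well.*

*Proof.* **Upper bound.** Fix $X>1$ and take a distribution with regret at most $n^{-3}$. Put $x=nr$, $z=\min\{x,X\}$ and $w=nW+1/n$. For large $n$, Lemma 3.1 gives $n\,\mathbb E\,K(t/n,r)\le w$ for $0<t\le X$.

Recall that $D$ is decreasing and continuously differentiable, with $D(0)=1$ and $D'(0)=-1$. So there are $\eta_n\to0$, depending only on $D$ and $X$, such that

$$nK(t/n,r)\ge(1-\eta_n)\,t\,(1+z-t)\mathbf 1_{z>t}\qquad(0<t\le X).$$

For $z\ge1$ we have the identity $\int_1^ze^{1-t}(1+z-t)\,dt=z-1$. Therefore

$$\mathbb E(z-1)^+=\int_1^Xe^{1-t}\,\mathbb E\big[(1+z-t)\mathbf 1_{z>t}\big]dt\le\frac w{1-\eta_n}\int_1^\infty\frac{e^{1-t}}t\,dt=\frac{\delta w}{1-\eta_n}.$$

To control higher prices, let $\kappa=\min|D'|>0$. Then $nK(X/n,r)\ge\frac12\kappa X(x-X)^+$, so $\mathbb E(x-X)^+\le2w/(\kappa X)$.

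Daily industry profit is at most $r^+$, and $x^+\le1+(z-1)^++(x-X)^+$. Hence

$$w\le1+\frac1n+w\left(\frac\delta{1-\eta_n}+\frac2{\kappa X}\right).$$

Let $n\to\infty$ and then $X\to\infty$.

**Lower bound.** Put $\omega=1/(1-\delta)$, which exceeds $2$, and $g(t)=\int_0^\infty e^{-v}(t+v)^{-1}dv$. Define a random variable $\xi\ge1$ by

$$\Pr[\xi>t]=\omega\int_0^\infty\frac{e^{-v}}{(t+v)^2}\,dv=\omega\left(\frac1t-g(t)\right)\qquad(t\ge1).$$

The second equality is integration by parts, and the function decreases from $1$ to $0$. Integrating it gives $\mathbb E(\xi-t)^+=\omega g(t)$ for $t\ge1$. In particular $\mathbb E\,\xi=1+\omega\delta=\omega$.

We shrink and truncate $\xi$ to create slack. Fix $\theta\in(0,1)$ and let

$$z=\theta\min\{\xi,X\},\qquad\Phi(t)=t\,\mathbb E\big[(1+z-t)\mathbf 1_{z>t}\big],\qquad B=\theta\omega\,(1-(1-\theta)\delta).$$

Then

$$\Phi(\theta u)\le\theta u\,\big(\Pr[\xi>u]+\theta\,\mathbb E(\xi-u)^+\big).$$

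For $u\ge1$ the right side equals $\theta\omega(1-(1-\theta)ug(u))$. This is at most $B$, because $ug(u)$ is increasing and $g(1)=\delta$. For $u\le1$ it equals $\theta u(1+\theta(\omega-u))$, which increases to $B$ at $u=1$. Thus $\Phi\le B$. Since $B<\theta\omega$, we can fix $X$ so large that $\mathbb E\,z>B$.

Use the rotation with $r=z/n$. Its profit satisfies $nW\to\mathbb E\,z>B$. We check the deviations of Lemma 3.2, with all error terms uniform.

- For a price $t/n$ with $t\le X$, we have $n\,\mathbb E\,K(t/n,r)=\Phi(t)+o(1)$. For $t>X$ this quantity is zero.
- For a quantity $y=t/n$ with $t\le2X$, we have $nP(D(r)+y)\le(z-t)^++o(1)$ and $nyr=o(1)$. So $n\,\mathbb E\,L(y,r)\le\Phi(t)+o(1)$.
- For $y>2X/n$ and large $n$, we have $D(r)+y\ge1$. So $L(y,r)\le y\min\{r,P(y)\}\le\pi(r)$. The last step holds because $yP(y)$ is decreasing just below $1$ and nonpositive beyond it.

The rotation is therefore a CCE for all large $n$, and $\liminf nW_n\ge B$. Finally, $B\to\omega$ as $\theta\to1$. □

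## 5 Other Oligopolies and Stronger Deviations

We consider three variations, all with linear demand. The proofs are in Appendix A.

**A) General supply schedules**

A firm might compare its performance with a rule that supplies more when the price is higher. This is a much stronger benchmark, since such a rule responds to each day's market. It still does not restore the Cournot ceiling.

**Theorem 5.1.** *For all sufficiently large $n$ there is a distribution over prices and quantities that is a CCE of every extension and has industry profit $(\frac{12}7-o(1))/n$.*

With Theorem 4.1, this places the asymptotic ratio to the Cournot profit between $12/7$ and $1/(1-\delta)$ for every menu that contains both instruments. We do not determine the exact ratio for the full menu of schedules.

**B) Symmetric product differentiation**

Let firm $i$ face the inverse demand $P_i(s)=1-s_i-\gamma\sum_{j\ne i}s_j$, where $0<\gamma\le1$. Sales are determined by the conditions $(P_i(s),s_i)\in\Sigma_i$, and $u_i=s_iP_i(s)$. For $\gamma=1$ this is the model above. For $\gamma<1$ the solution is unique, because the demand matrix is positive definite and schedules are monotone.

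In the Cournot equilibrium each firm's price and quantity equal $c=1/(2+(n-1)\gamma)$. When only quantities are allowed, any $\gamma<1$ forces no-regret play to this outcome [12, Theorem 4.4]. Rare days of price competition are enough to escape it.

**Theorem 5.2.** *For every $n\ge2$ and $\gamma\in(0,1]$ there is a distribution that is a CCE of every extension and gives every firm more than $c^2$. It is supported on one profile of quantities and one profile of prices, and the second can be given arbitrarily small probability.*

**C) Correlated equilibria**

Our constructions rely on firms judging their play only against fixed actions. If deviations may depend on the action they replace, as under no swap regret, the gain disappears in large markets.

**Theorem 5.3.** *Every correlated equilibrium of the linear hybrid oligopoly, and hence every mixed Nash equilibrium, has industry profit*

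$$W\le\frac{1+O\big(\sqrt{\log n/n}\big)}{n+1}.$$

This does not follow from the uniqueness theorems for quantity competition [8, 13, 17], since the hybrid game has several Nash outcomes. Gaps between correlated and coarse correlated equilibria are known in other games, including quadratic duopolies [9] and auctions [4]. Here the gap is created by the choice of instrument, and its asymptotic size is exactly $1/(1-\delta)$.

## A Proofs from Section 5

*Proof of Theorem 5.1.* Let $\beta=6/7$. With probability $2/5$, all firms set the quantity $(1-3/n)/n$, so the price is $3/n$. With probability $3/5$, they play the rotation at price $\beta/n$. We multiply all payoffs by $n^2$. Each firm's payoff then tends to

$$\frac25\cdot3+\frac35\beta=\frac{12}7=\frac{420}{245}.$$

Fix a deviating schedule. On the first kind of day, let it sell $y/n$ at price $x/n$. Market clearing gives $x+y=4-3/n$. So its payoff $xy$ is at most $4$, and is at most $\beta(4-\beta)$ if $x\le\beta$.

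On a rotation day, a bystander that sells $s$ obtains a price of at most $\beta/n-s$. Its payoff is thus at most $\beta^2/4$.

The seller obtains a price of at most $\beta/n$, and sells at most $1$ at any positive price. This role has probability $1/n$, so it contributes at most $\beta$ to the expected payoff on rotation days. If $x>\beta$, monotonicity of the schedule limits the seller's sales to $y/n\le4/n$, and the contribution is at most $4\beta/n$.

The deviation therefore earns at most

$$\frac25\cdot4+\frac35\left(\frac{\beta^2}4+\frac{4\beta}n\right)=\frac{419}{245}+O(1/n)\qquad\text{if }x>\beta,$$

$$\frac25\beta(4-\beta)+\frac35\left(\frac{\beta^2}4+\beta\right)=\frac{417}{245}\qquad\text{if }x\le\beta.$$

For large $n$ both bounds are below the firm's own payoff. □

*Proof of Theorem 5.2.* On a *price day* all firms post $\beta$, and each sells $\sigma=(1-\beta)/(1+(n-1)\gamma)$. Suppose a deviator sells $y'$ at price $p'$ while its rivals sell $T$ in total. Averaging the rivals' conditions $P_j\le\beta$ gives

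$$1-\gamma y'-\frac{1+(n-2)\gamma}{n-1}\,T\le\beta.$$

Substituting in $p'=1-y'-\gamma T$ yields

$$p'\le\beta+\ell(\sigma-y'),\qquad\ell=1-\frac{(n-1)\gamma^2}{1+(n-2)\gamma}\in[0,1).\tag{8}$$

At $\beta=c$ we would have $\sigma=c$. We can therefore fix $\beta$ slightly below $c$ so that $\beta>\ell\sigma$ and $\sigma>c$. Choose $\eta>0$ with $\beta+3\eta\le c\le\sigma-3\eta$, and put $\Delta=\eta(\beta-\ell\sigma)>0$. By (8) and concavity,

$$p'y'\le\beta\sigma+(\beta-\ell\sigma)(y'-\sigma).$$

So a deviator that sells $y'\le\sigma-\eta$ on a price day loses at least $\Delta$.

On a *quantity day* all firms set $c-h$, for a small $h>0$. Put $y_h=c+(n-1)\gamma h/2$, and assume $y_h\le c+\eta$. A firm that sells $y$ obtains the price $p=2y_h-y$ and earns $y_h^2-(y-y_h)^2$. The prescribed quantity earns $y_h^2-h^2/(4c^2)$. The gain from deviating is thus

$$\frac{h^2}{4c^2}-(y-y_h)^2.$$

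Give price days probability $h^{3/2}$ and fix a deviating schedule. There are two cases.

- Suppose $|y-y_h|>\eta$. For small $h$ the deviator loses at least $\eta^2/2$ on quantity days. It gains at most $1/4$ on price days, so its expected gain is negative.
- Suppose $|y-y_h|\le\eta$. Then $y\le\sigma-\eta$ and $p\ge\beta+2\eta$. If $p'<p$, monotonicity gives $y'\le y\le\sigma-\eta$. If $p'\ge p$, then (8) gives $\ell(\sigma-y')\ge2\eta$, and again $y'\le\sigma-\eta$. The expected gain is at most $h^2/(4c^2)-h^{3/2}\Delta$, which is negative for small $h$.

The thresholds on $h$ do not depend on the schedule, so the distribution is a CCE. Each firm earns $c^2+(n-1)\gamma ch-O(h^{3/2})$, which exceeds $c^2$ for small $h$. □

*Proof of Theorem 5.3.* We may assume $W>0$. Let $I_i$ indicate that firm $i$ sets a quantity. Let $s=1-r-Q\ge0$ be the total sales of firms that post prices, and let $R=\mathbb E[rs]$ be their total profit.

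First let firm $i$ raise its quantity $q_i$ by $h>0$ whenever it sets one. The price falls by at most $h$, so on those days it gains at least $h(r-q_i-h)$. Letting $h\to0$ gives

$$\mathbb E[I_ir]\le\mathbb E[I_iq_i].$$

Next let it set the quantity $y>0$ whenever it would have posted a price. The new price is at least $r-y$, so

$$\mathbb E[(1-I_i)r]\le y+\mathbb E[(1-I_i)u_i]/y.$$

Sum both inequalities over $i$, use $Q\le1-r$, and optimize over $y$. Since $W\le\mathbb E\,r$,

$$(n+1)W\le(n+1)\,\mathbb E\,r\le1+2\sqrt{nR}.\tag{9}$$

We bound $R$ by the undercutting argument of [4]; see also [2]. Some firm earns at most $U=W/n$. By always posting $p$, it would sell at least $s$ on every day with $r>p$. Hence $\mathbb E[s\mathbf 1_{r>p}]\le\min\{1,U/p\}$, and

$$R=\int_0^1\mathbb E[s\mathbf 1_{r>p}]\,dp\le U\ln(e/U).$$

A correlated equilibrium is a CCE, so the upper bound in the proof of Theorem 4.1 gives $U=O(n^{-2})$. Thus $nR=O(\log n/n)$, and (9) completes the proof. □
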